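# Impurity Partitioning Under an Entropy Constraint Can Take Exponentially Many Iterations on a Binary Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitions that trade impurity against output entropy are commonly computed by a $k$-means-like iteration. The deterministic information bottleneck (DIB) algorithm and the entropy-constrained Lloyd algorithm are special cases. We determine the worst case of this iteration for a binary input, where the data lie on a line and the global optimum can be found in polynomial time. For every smooth impurity, the worst-case number of iterations on $M$ weighted points with $4\le K\le M$ cells is $(2M/K)^{\Theta(K)}$, provided the trade-off parameter $\beta$ exceeds a polynomial in $M$. For $K=M$ and $\beta$ a large multiple of $M^2$, the worst case remains $2^{\Theta(M)}$ from the singleton partition, and in expectation from a random partition. For DIB, predicting the final partition from a given start and a given $\beta$ is PSPACE-complete. The exponential instances have polynomial bit length but exponentially small probabilities, which we show is unavoidable when $\beta$ is polynomial.

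## I. Introduction

Quantizer design and clustering both ask for a partition of $M$ elements into $K$ cells that loses little information about an $N$-valued input. The loss is measured by a concave impurity such as the entropy or the Gini index [1], [2]. Nguyen and Nguyen [3] added a concave cost on the output distribution and proposed a $k$-means-like algorithm for the resulting Lagrangian. It runs in time $O(TNKM)$, and they give no bound on the number $T$ of iterations needed to converge. When the output cost is the entropy, their algorithm includes the DIB iteration of Strouse and Schwab [4] and the entropy-constrained Lloyd iteration of Chou, Lookabaugh and Gray [5].

The number of iterations has been studied for unconstrained $k$-means. Har-Peled and Sadri [6] proved a linear lower bound on the line. Arthur and Vassilvitskii [7] obtained $2^{\Omega(\sqrt M)}$ in high dimension, and Vattani [8] obtained $2^{\Omega(M)}$ in the plane. Manthey and Röglin [9] transferred such bounds to Bregman divergences. Roughgarden and Wang [10] showed that predicting the output is PSPACE-complete when the dimension is part of the input. All of these superpolynomial constructions need dimension at least two, which corresponds to $N\ge3$. For $N=2$ the posteriors lie on a line, and dynamic programming finds the global optimum in $O(KM^2)$ operations, with or without the entropy term [11], [12]. We know of no earlier superpolynomial lower bound for either iteration in this case.

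In this paper, we show that under an entropy constraint the line already suffices. For a smooth impurity and polynomially large $\beta$, the trivial upper bound, which counts all partitions into intervals, is tight up to a constant factor in the exponent (Theorem 1). Exponential behavior persists under the initializations of [3] and [4] (Theorem 2). Predicting the output of DIB from a given start is PSPACE-complete (Theorem 3).

The mechanism comes from the constraint. Weight added at one end of a cell pulls the centroid away from the other end, which repels the points there. It also makes the cell heavier, which attracts them. By balancing the two effects, we make a cell pass an arbitrary function of one boundary to the other. The idea of gadgets that repeatedly restart one another is from [7], [8], and the local quadratic approximation of a Bregman divergence is used as in [9].

## II. Problem Formulation

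The input $X\in\{X_1,X_2\}$ is binary. Each data point $Y_i$, $1\le i\le M$, has probability $q_i>0$ and posterior $\pi_i=p_{X_2|Y_i}\in(0,1)$. A partition has cells $Z_1,\dots,Z_K$, some possibly empty. Cell $Z_l$ has weight $v_l=\sum_{Y_i\in Z_l}q_i$ and centroid $\bar\pi_l=\sum_{Y_i\in Z_l}q_i\pi_i/v_l$.

### A. Impurity measurement

**Definition 1.** A *smooth impurity* is a strictly concave $f:[0,1]\to\mathbb R$ with $f(0)=f(1)=0$ that is $C^3$ on $(0,1)$ and has $f''(1/2)<0$. Its Bregman divergence is
$$B(\pi,\pi')=f(\pi')+f'(\pi')(\pi-\pi')-f(\pi).$$

The binary entropy gives the Kullback–Leibler divergence. The Gini index $\pi(1-\pi)$ gives $(\pi-\pi')^2$. We fix a smooth impurity $f$, and all unspecified constants depend only on $f$.

### B. Partitioned output constraint

As in [3], the constraint enters through a Lagrangian, here
$$\Phi=\beta\sum_l v_lf(\bar\pi_l)-\sum_l v_l\ln v_l,\qquad \beta>0.$$
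Up to the factor $q_i$ and terms independent of $l$, the distance of [3] is
$$D(Y_i,Z_l)=\beta B(\pi_i,\bar\pi_l)-\ln v_l. \tag{1}$$
An empty cell is at infinite distance.

**Algorithm 1** [3]**.** Start from a partition and repeat the following steps until the partition no longer changes.

1. Compute all weights and centroids.
2. Move every point simultaneously to a cell minimizing (1), choosing the smallest label if there are several.

### C. Number of iterations

Let $T$ be the number of iterations that change the partition. We use exact arithmetic, with no iteration cap or stopping tolerance. In our instances the nearest cell is always unique, so the tie-breaking rule plays no role in the lower bounds.

## III. Solution Approach

We begin with upper bounds. We then define a simple machine, called a chain, and show in two steps that Algorithm 1 can simulate any chain exactly. The theorems follow by programming chains.

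### A. Upper bounds

**Proposition 1.** Let $K\le M$ and $q_{\min}=\min_i q_i$. From any start,
$$T\le\sum_{k<K}\binom{M-1}{k}\le\Big(\frac{eM}{K}\Big)^K
\qquad\text{and}\qquad
T\le1+\frac{\beta\max f+\ln K}{2q_{\min}^2}.$$

*Proof.* Apart from a term common to all cells, (1) is affine in $\pi_i$ with slope $\beta f'(\bar\pi_l)$. Hence after each iteration the cells are intervals, ordered as their previous centroids were.

Let primes denote the next partition and put $\Phi_0=\beta\sum_i q_if(\pi_i)$. The average distance from a point to its own cell is $\Phi-\Phi_0$. By concavity, the average distance to the newly chosen cell, with weights and centroids not yet updated, is at least $\Phi'-\Phi_0+\mathrm{KL}(v'\|v)$. Therefore $\Phi-\Phi'\ge\mathrm{KL}(v'\|v)$.

After the first iteration, any change of the partition changes the total weight of some initial run of cells by at least $q_{\min}$. Pinsker's inequality gives $\Phi-\Phi'\ge2q_{\min}^2$. So no partition into intervals recurs, which gives the first bound. The second follows from $0\le\Phi\le\beta\max f+\ln K$. ∎

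### B. Register chains

Write $[n]=\{0,\dots,n\}$.

**Definition 2.** A *chain* of width $n\ge4$ with $m$ stages has registers $s_1,\dots,s_J\in[n]$, where $J=3m$. The three registers of a stage are, in order, its *port*, *controller* and *relay*. Each relay has an arbitrary output map $\mu:[n]\to[n]$.

The *input* of a controller or relay is the value of the preceding register. The input of the first port is a constant $u_0\in[n]$. The input of any other port is the output $\mu(s_{j-1})$ of the preceding relay.

Each register has a table $S:[n]^2\to[n]$ that is nondecreasing in the lexicographic order of (input, value). Some pairs $(u,s)$ with $1\le s<n$ and $S(u,s)=s<S(u,s+1)$ are declared *waiting*, and each of them has a *cut* $\theta\in\{1,\dots,n\}$.

All registers update simultaneously. A register with input $u$ and value $s$ becomes $S(u,s)$, with one exception: it becomes $s+1$ if $(u,s)$ is waiting and the next register is at least $\theta$. We impose two restrictions.

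(i) Each relay has a set $W$, which is empty for the last relay. Its table is $S(u,s)=u+1$ if $u\in W$ and $s>u$, and $S(u,s)=u$ otherwise. Its waiting pairs are $(u,u)$ for $u\in W$.

(ii) A port has at most one waiting pair $(u,s)$. If it has one, the preceding relay, if any, satisfies $\mu(a+1)\ne u$ for all $a\in W$.

**The counter.** Let $h\ge2$, $n\ge2h$ and $u_0=2$. Let $W=\{1,3,\dots,2h-1\}$ in stages $1,\dots,m-1$, and let $W=\emptyset$ in stage $m$.

- *Port.* $S(u,p)=0$ for $u\le1$, $S(2,p)=1$ for $p\le1$, and $S(u,p)=2$ otherwise. The pair $(2,1)$ waits, with cut $2h$.
- *Controller.* $S(0,c)=0$, and $S(p,c)=2h$ for $p\ge2$. Also $S(1,c)=c$ for $c\in W$, and $S(1,c)=\min(c+1,2h)$ otherwise. For $c\in W$, the pair $(1,c)$ waits, with cut $c+1$.
- *Relay.* All cuts equal 2. The output is $\mu(a)=2$ for $a\in W$, $\mu(n)=0$, and $\mu(a)=1$ otherwise.

**Proposition 2.** Suppose the port of stage $i$ is 0 at time $t$, and its input is 2 from time $t$ until the port equals 2. We say that stage $i$ is *called* at time $t$. Whatever the later registers hold, the port first equals 2 at time $t+T_i$, where
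$$T_m=2h+2,\qquad T_i=h(T_{i+1}+4)+2 .$$
In particular, $T_1\ge2h^m$.

*Proof.* Let $(c,r)$ be the controller and relay of stage $i$. At time $t+1$ the port is 1 and $c=0$. The port becomes 2 one step after $c$ reaches $2h$. For $i=m$, the controller rises by one in every step, which gives $T_m$.

For $i<m$ we have $(c,r)=(1,0)$ at time $t+2$. Suppose $(c,r)=(k,k-1)$ at time $t'$, with $k\in W$. At time $t'+1$ we have $(c,r)=(k,k)$, and the next port is 0 because $\mu(k-1)\le1$. Both registers now wait while the relay outputs 2, so stage $i+1$ is called. By induction, its port reaches 2 at time $t'+1+T_{i+1}$.

In the following two steps $(c,r)$ becomes $(k,k+1)$ and then $(k+1,k+1)$. At time $t'+T_{i+1}+4$, either $(c,r)=(k+2,k+1)$, or $k+1=2h$ and the port becomes 2. There are $h$ such rounds. ∎

### C. From chains to ladders

A ladder is a linearized model of Algorithm 1. Site $j$ represents the points near the boundary between cells $j-1$ and $j$.

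**Definition 3.** A *ladder* has sites $0,\dots,J$. Site 0 has one point $(0,0)$. Site $j\ge1$ has points $(j,k)$ for $k\in[n]$, a length $\ell_j\ge1$ and a bias $\kappa_j$. Each point has a mass $\omega_{jk}>0$ and an offset $x_{jk}$.

Let $w_j(s)$ be the logarithm of the total mass of $(j,0),\dots,(j,s)$, and let $\gamma_j(s)$ be their mass-weighted mean offset. For $j\ge1$ define the *score*
$$\sigma_j(a,s,k)=\kappa_j+\big[\ell_j\gamma_{j-1}(a)-w_{j-1}(a)\big]+w_j(s)-\ell_jx_{jk}. \tag{2}$$
A *tie* is a quadruple $(j,a,s,k)$ with score zero. Each tie has a cut in $\{1,\dots,n\}$. The ladder has *size* $R$ if the following conditions hold.

- **(L1)** The numbers $n,\ell_j,|\kappa_j|,|x_{jk}|,|\ln\omega_{jk}|$ are at most $R$. Offsets are nondecreasing in $k$. Scores with $k=0$ are positive, and nonzero scores have absolute value at least $1/R$.
- **(L2)** Every tie has $j<J$, $k=s+1$ and $\ell_{j+1}(x_{jk}-\gamma_j(s))\ge2$.
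- **(L3)** There is a linear map $U$ with $\|Ut\|_\infty\le2\|t\|_\infty$ such that, for every vector $t$ indexed by the ties, adding $Ut$ to the offsets gives the ties the scores $t$.

A *configuration* consists of $s_0=0$ and $s_1,\dots,s_J\in[n]$. Point $(j,k)$ is *captured* if $\sigma_j(s_{j-1},s_j,k)>0$, or if this score is zero and $s_{j+1}$ is at least the cut. By (L1) and (L2), the captured points of a site form a nonempty prefix. The update sets each $s_j$ to the last index of this prefix.

The bracket in (2) contains the two opposing effects described in the introduction.

**Proposition 3.** For every chain of width $n$ there is a ladder of size $R=20000n^3$ with the same update rule. Its nonzero scores have absolute value at least $1/(4n)$.

*Proof.* We build the sites in order and omit the index $j$ of the current site. Ties inherit the cuts of their waiting pairs. Every relay will satisfy
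$$\gamma(k)-w(k)=2\mu(k). \tag{3}$$
Site 0 acts as a one-point relay with output $u_0$, by taking $x_{00}=0$ and $w_0(0)=-2u_0$.

*Ports and controllers.* Take $\ell=1$. The bracket in (2) will equal $\Psi(u)$, where $u$ is the input of the register and $\Psi:[n]\to[0,A]$ increases in steps of at least 2. For a port, (3) gives $\Psi(u)=2u$ and $A=2n$. For a controller we verify this below with $A=50n^2$.

Put $G=20A$ and $\kappa=2nG$. Choose the masses so that
$$w(s)=\ln\frac{2n}{2n-s}.$$
Then $\omega_0=1$ and $1/(2n)\le\omega_k\le1/2$ for $k\ge1$. The *keys* $\Psi(u)+w(s)$ increase in the lexicographic order of $(u,s)$, with gaps of at least $1/(2n)$.

For $k\ge1$, consider the last pair with $S(u,s)<k$. If it is a waiting pair with $s=k-1$, let $y_k$ be its key. Otherwise let $y_k$ be its key plus $1/(4n)$. If no such pair exists, let $y_k=-1$. The $y_k$ are nondecreasing and lie in $[-1,A+1]$. Set $x_0=0$ and $x_k=\kappa+y_k$.

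The score for $k=0$ is positive. For $k\ge1$ it equals $\Psi(u)+w(s)-y_k$. This is positive exactly when $S(u,s)\ge k$, and zero exactly when $(u,s)$ is waiting and $k=s+1$. So the site follows the rule of the register, with margin $1/(4n)$.

The points $1,\dots,s$ carry the fraction $s/(2n)$ of the mass of the points $0,\dots,s$. Hence
$$|\gamma(s)-Gs|\le(A+1)/2\le G/20. \tag{4}$$
It follows that $x_k-\gamma(s)\ge nG-1-G/20\ge2$ for $k\ge1$, which gives (L2).

For a port, $G=40n$. By (4), its function $\gamma-w$ starts at 0, increases in steps of at least 2, and is at most $50n^2$. This is the required $\Psi$ for the controller.

*Relays.* Let $G=1000n^2$ be the constant of the preceding controller. Take $\ell=40n$ and $\kappa=\ell G/2$. The score is $\ell(\tau(a,s)-x_k)$, where
$$\tau(a,s)=G/2+\gamma_{j-1}(a)+\frac{w(s)-w_{j-1}(a)}{40n}.$$
Whenever $|w(s)|\le nG$, (4) gives
$$(a+0.4)G\le\tau(a,s)\le(a+0.6)G. \tag{5}$$

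Start with $x_0=0$ and $w(0)=-2\mu(0)$. We maintain (3) together with
$$0\le x_k-\gamma(k)\le\frac1{100n},\qquad 0\le w(k)-\ln\omega_k\le\frac1{100n},\qquad |w(k)|\le nG. \tag{6}$$
For $k\ge1$, put $x_k=\tau(k-1,k-1)$ if $k-1\in W$, and $x_k=kG$ otherwise. By (5), $(k-0.6)G\le x_k\le kG$, and so $0.4G\le x_k-x_{k-1}\le1.6G$. Any choice of $w(k)>w(k-1)$ gives
$$\gamma(k)=x_k-\big(x_k-\gamma(k-1)\big)e^{w(k-1)-w(k)}.$$
Let $w(k)$ range over $[x_k-2\mu(k)-1,\;x_k-2\mu(k)]$. Since $w(k-1)\le x_{k-1}$, throughout this interval we have $w(k)-w(k-1)\ge G/3$, and therefore
$$0<x_k-\gamma(k)\le2Ge^{-G/3}<1/(100n).$$
Thus $\gamma(k)-w(k)-2\mu(k)$ changes sign on the interval, and we choose a root. Then (3) and (6) hold. Moreover, point $k$ carries more than $3/4$ of the mass of the points $0,\dots,k$.

By (5), the score is positive for $k\le a$ and negative for $k\ge a+2$. For $k=a+1$ it is negative if $a\notin W$, and it equals $w(s)-w(a)$ if $a\in W$. This is the relay rule, and all nonzero scores exceed 1 in absolute value. Finally, $x_{a+1}-\gamma(a)\ge0.4G$ gives (L2). The bounds in (L1) can be read off from the construction.

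*Condition (L3).* Let $\|t\|_\infty\le1$. We leave the points of the ports fixed and make three kinds of moves, all linear in $t$.

First, distinct ties of a controller involve distinct points $k=s+1$. Moving each such point by at most 1 sets its score. This moves the controller's means $\gamma$ by at most 1.

Second, distinct ties of a relay involve distinct points $a+1$ with $a\in W$. Moving each by at most 2 cancels the change in the controller's mean and sets the score.

Third, the ties of a port correspond one-to-one to the values $a$ of the preceding relay for which $\mu(a)$ is the waiting input. By restriction (ii), these points $a$ have not been moved. In increasing order of $a$, move point $a$ so that the relay's $\gamma(a)$ changes in total by the prescribed score. By induction, the move is at most $(1+\frac14\cdot2)/\frac34=2$. It affects no tie that has already been set. ∎

### D. From ladders to channels

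For a configuration $s$, let $P(s)$ be the partition with cells
$$Z_j=\{(j,k):k\le s_j\}\cup\{(j+1,k):k>s_{j+1}\},\qquad 0\le j\le J,$$
where the second set is empty for $j=J$. Distinct configurations give distinct partitions.

**Proposition 4.** There is a constant $C$ with the following property. Given a ladder of size $R$ and $\beta\ge CJ^2R^{34}$, its points can be given probabilities and posteriors so that, for every $s$, one iteration of Algorithm 1 maps $P(s)$ to $P(s')$, where $s'$ is the update of $s$. The probabilities and posteriors are rational, with $JR^{O(1)}+O(\log\beta)$ bits.

*Proof.* Let $L=C_1R^4$ for a large constant $C_1$. Put $\zeta_0=0$, $V_0=1$, and
$$\zeta_j=\zeta_{j-1}+\ell_jL,\qquad V_j=V_{j-1}\exp(\kappa_j-\ell_j^2L^2).$$
Point $(j,k)$ receives the weight $V_j\omega_{jk}$ and the posterior $1/2+\epsilon z_{jk}$, where
$$z_{jk}=\zeta_j-\frac{x_{jk}}{2L},\qquad \epsilon^2=\frac{2}{\beta|f''(1/2)|}.$$
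Normalizing the weights shifts all distances equally, so we postpone it. Steps 1–3 hold uniformly when each offset is displaced by at most $1/(50R^2)$. Such a displacement changes each score, and each quantity in (L2), by at most $1/(25R)$.

All coordinates satisfy $|z|\le2JRL$, so $\epsilon|z|\le L^{-3}$ if $C$ is large. In the coordinate $z$, the term $\beta B$ becomes
$$b(z,z')=\int_{z'}^z2(z-t)\,\frac{f''(1/2+\epsilon t)}{f''(1/2)}\,dt.$$
Hence, up to factors $1+O(L^{-3})$,
$$b=(z-z')^2,\qquad \partial_zb=2(z-z'),\qquad \partial_{z'}b=-2(z-z'). \tag{7}$$

The points of site $i+1$ carry at most the fraction $e^{-L^2/2}$ of the weight of $Z_i$. So the weight and centroid of $Z_i$ satisfy
$$\ln v_i=\ln V_i+w_i(s_i)+O(L^{-10}),\qquad \bar z_i=\zeta_i-\frac{\gamma_i(s_i)}{2L}+O(L^{-10}). \tag{8}$$
The same error bound holds for derivatives along any direction of sup-norm 1 in the offsets.

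*Step 1: only two cells compete.* Fix a point of site $j$, and let $D_i$ be its distance to $Z_i$ plus $\ln V_j$. Then $D_j=O(R)$. For $i>j$, the weight term alone gives $D_i\ge L^2-O(R)$. For $i=j-d$ with $d\ge2$, (7) and (8) give
$$D_i\ge L^2\Big[\Big(\sum_{g=i+1}^j\ell_g\Big)^2-\sum_{g=i+1}^j\ell_g^2\Big]-O(d^2R^2)\ge d(d-1)L^2-O(d^2R^2)\ge L^2 .$$
So the point joins $Z_{j-1}$ or $Z_j$, and $(0,0)$ stays in $Z_0$.

*Step 2: the score approximates the comparison.* For the point $(j,k)$, let $\tilde\sigma=D_{j-1}-D_j$. It depends on the configuration only through $(a,s,r)=(s_{j-1},s_j,s_{j+1})$. By (7) and (8),
$$b(z_{jk},\bar z_{j-1})=\ell_j^2L^2-\ell_j\big(x_{jk}-\gamma_{j-1}(a)\big)+O(R^2/L),\qquad b(z_{jk},\bar z_j)=O(R^2/L^2).$$
The term $\ell_j^2L^2$ cancels against $\ln(V_j/V_{j-1})$. With the score evaluated at the displaced offsets, this leaves
$$\tilde\sigma=\sigma_j(a,s,k)+O(R^2/L). \tag{9}$$

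Now differentiate along a direction $\dot x$ of sup-norm 1. By (7), the first $b$-term has derivative $-\ell_j(\dot x_{jk}-\dot\gamma_{j-1}(a))+O(R/L^2)$, and the second has derivative $O(R/L^2)$. The weights do not move. So the error in (9) is $O(R/L^2)$-Lipschitz in the offsets.

*Step 3: at a tie, $\tilde\sigma$ increases with $r$.* Replacing $r$ by $r-1$ adds the point $(j+1,r)$ to $Z_j$ and leaves $Z_{j-1}$ unchanged. Add its weight continuously. The derivative of $D_j$ with respect to the added weight is
$$\frac1{v_j}\Big[\partial_{z'}b(z_{jk},\bar z_j)\,(z_{j+1,r}-\bar z_j)-1\Big].$$
By (7) and (8), the bracket equals
$$\ell_{j+1}\big(x_{jk}-\gamma_j(s)\big)\big(1+O(R/L^2)\big)-1+O(1/L),$$
which is at least $1/2$ by (L2). The added weight is at least $v_je^{-R^2L^2-O(R)}$. Thus each unit increase of $r$ raises $\tilde\sigma$ by at least $2\delta$, where $\delta=e^{-2R^2L^2}$.

*Step 4: tuning the ties.* The effect in Step 3 is far smaller than the error bound in (9), so we cancel that error exactly. For $\|t\|_\infty\le1/(100R^2)$, displace the offsets by $Ut$. For each tie, with cut $\theta$, average the two values of $\tilde\sigma$ at $r=\theta-1$ and $r=\theta$.

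By (L3) and Step 2, the vector of these averages is $t+E(t)$, where $\|E(t)\|_\infty=O(R^2/L)$ and $E$ is $O(R/L^2)$-Lipschitz. For large $C_1$, the map $t\mapsto-E(t)$ sends the cube into itself and contracts distances by a factor of at least 2. At its fixed point, all the averages vanish.

By Step 3, every tie then has $\tilde\sigma\ge\delta$ for $r\ge\theta$ and $\tilde\sigma\le-\delta$ for $r<\theta$. By (L1) and (9), every other comparison has the sign of its original score, with margin at least $1/(2R)$. So $(j,k)$ joins $Z_j$ exactly when it is captured.

*Step 5: rounding.* Changing each $z_{jk}$ by at most $\delta^2/J$, and each weight by a factor within $1\pm\delta^2/J^2$, changes all distances by $O(\delta^2R^2L^2)<\delta/2$. The weights lie between $e^{-2JR^2L^2}$ and $e^R$. We can therefore round the posteriors and weights to dyadic rationals of the stated length and then normalize. ∎

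### E. Number of iterations

We can now match the first bound of Proposition 1.

**Theorem 1.** For every smooth impurity there are constants $c,C>0$ with the following property. Let $M\ge16$, $4\le K\le M$ and $\beta\ge K^2(2M/K)^C$. Then some binary-input instance with $M$ points, started from a suitable partition with at most $K$ cells, has
$$T\ge(2M/K)^{cK}.$$
Its probabilities are rational, with $K(2M/K)^{O(1)}+O(\log\beta)$ bits. Hence the worst case in this range is $(2M/K)^{\Theta(K)}$.

*Proof.* Let $m=\min\{\lfloor(K-1)/3\rfloor,\lfloor(M-1)/15\rfloor\}$, so that $K/30\le m\le K/3$. Let $h$ be the largest integer with $3m(2h+1)+1\le M$. Then $h\ge2$ and $h=\Theta(M/K)$.

Apply Propositions 3 and 4 to the counter with $n=2h$. This uses $3m+1\le K$ cells. Split $(0,0)$ into points with the same posterior to obtain exactly $M$ points. Start from $P(0,\dots,0)$. By Proposition 2, the configuration still changes at time $T_1\ge2h^m$, so the algorithm cannot stop earlier. ∎

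The algorithm of [3] starts from a random partition, which we take to mean independent uniform labels. The algorithm of [4] takes $K=M$ and starts with each point in its own cell. Neither choice avoids the exponential behavior.

**Theorem 2.** For every smooth impurity there is a constant $C$ with the following property. Let $K=M\ge C$ and $\beta\ge CM^2$. Each statement below holds for some binary-input instance with $M$ points and $O(M+\log\beta)$-bit probabilities.

(i) From the singleton partition, $T\ge2^{\lfloor(M-1)/15\rfloor}$.

(ii) From a random partition, $\mathbb E\,T\ge2^{\Omega(M)}$.

(iii) From a random partition, $T\ge2^{\Omega(\sqrt M)}$ with probability at least $0.99$.

*Proof.* Take the instance built from the counter with $h=2$ and $n=4$. It has $M_0=15m+1$ points, and $R$ is constant. We first run it from singletons.

The estimates of Step 1 in Proposition 4 apply equally to singleton cells. So the point $(j,k)$ joins a singleton of site $j$ or site $j-1$. As in Step 2, after adding $\ln V_j$, its distances to $\{(j,k')\}$ and $\{(j-1,k')\}$ are respectively
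$$-\ln\omega_{jk'}\qquad\text{and}\qquad\kappa_j-\ell_jx_{jk}+\big[\ell_jx_{j-1,k'}-\ln\omega_{j-1,k'}\big]. \tag{10}$$
Each has error at most $1/(20R)$, including tuning and rounding.

Call point $n$ the *leader* of a relay, and point 0 the leader of any other site. The leader is at least twice as heavy as any other point of its site. It also minimizes the bracket in (10), with margin at least 1. For ports and controllers, this holds because $x_0=0$ and $x_{k'}\ge1$ for $k'\ge1$. For relays, (3) and (6) show that the bracket is within $1/(50n)$ of $2\mu(k')$, and $\mu$ vanishes only at $n$. So every point joins the cell of a leader.

Let $s^0=(0,0,n,\dots,0,0,n)$ be the configuration of leaders. By (6) and (10), the comparison between the two competing leaders differs from the score at $s^0$ by at most $1/(50n)+1/(10R)<1/(8n)$. No score at $s^0$ is zero, because no waiting pair has value 0 or $n$. All these scores are therefore at least $1/(4n)$ in absolute value. So the first iteration produces $P(s^1)$, where $s^1$ is the update of $s^0$, and it does so with constant margins. Proposition 2 now gives $T\ge2^m$.

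To reach $M$ points, split $M-M_0$ extra points off $(0,0)$. Give them the same posterior and a total weight of $2^{-M}$ times the smallest original weight. Suppose the $M_0$ original points start in distinct cells. The extra points change the distances to those cells by $o(1)$. A cell containing only extra points has the same centroid as the cell of $(0,0)$ and is lighter, so it attracts nothing. Hence the run is unchanged, and the extra points follow $(0,0)$.

For (i), take $m=\lfloor(M-1)/15\rfloor$. For (ii), take the largest $m$ with $M_0\le M/50$. The original points receive distinct labels with probability at least $0.98^{15m}\ge0.7^m$, so $\mathbb E\,T\ge1.4^m$. For (iii), take the largest $m$ with $M_0\le\sqrt M/8$. Two original points share a label with probability at most $M_0^2/(2M)<0.01$. ∎

### F. Predicting the output

The next result shows that, unless P = PSPACE, no other method computes the output of the DIB iteration in polynomial time.

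**Theorem 3.** Let $f$ be the binary entropy. The following problem is PSPACE-complete: given a rational binary-input instance, a rational $\beta$, an initial partition and two points, decide whether the two points share a cell when Algorithm 1 stops.

*Proof. Membership.* A difference of two distances has the form $\sum_i r_i\ln a_i$, with rationals $r_i,a_i$ of polynomial length. After clearing denominators, its sign is found by comparing two products of integer powers. Repeated squaring gives polynomial-size straight-line programs for both products. The sign of an integer given by a straight-line program over $+,-,\times$ can be decided in the counting hierarchy, and hence in PSPACE [13]. So the run can be simulated in polynomial space.

For hardness, we build a chain that evaluates a quantified Boolean formula.

*A one-bit memory unit.* Let the messages be $0,\dots,I-1$, let $I$ mean "no message", and let $n=2I+1$. Fix any rule $(d,z)\mapsto(d',z')$ that maps a message and a stored bit to a new message and a new bit. We implement it with two stages.

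- Register 1 copies its input.
- Register 2 has $S(p,c)=2p+\mathbf 1[c>2I]$ for $p\le I$, and $S(p,c)=n$ otherwise. The pair $(I,2I)$ waits, with cut $2I+1$.
- Register 3 has $W=\{2I\}$, with cut $I+1$. Its output is $\mu(2I+z)=I+z$, and $\mu(2d+z)=d'+(I+2)z'$ for $d<I$.
- Register 4 has $S(u,p)=u$, except that $S(I,p)=I+1$ for $p>I$.
- Registers 5 and 6 copy their inputs. The output is $\mu(I)=\mu(I+1)=I$, and $\mu(d)=\mu(I+2+d)=d$ for $d<I$.

There are no other waiting pairs, and Definition 2 is satisfied. Under input $I$, the *rest state* $(I,2I+z,2I+z,I+z,I+z,I+z)$ is fixed.

Suppose the input is $d$ at time 0 and $I$ afterwards. Put $g=d'+(I+2)z'$, so that $g<I$ if $z'=0$ and $g>I+1$ if $z'=1$. The first four registers evolve as follows.

| time | reg. 1 | reg. 2 | reg. 3 | reg. 4 |
|---|---|---|---|---|
| 0 | $I$ | $2I+z$ | $2I+z$ | $I+z$ |
| 1 | $d$ | $2I+z$ | $2I+z$ | $I+z$ |
| 2 | $I$ | $2d+z$ | $2I+z$ | $I+z$ |
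| 3 | $I$ | $2I$ | $2d+z$ | $I+z$ |
| 4 | $I$ | $2I$ | $2I$ | $g$ |
| 5 | $I$ | $2I$ | $2I+z'$ | $I+z'$ |
| 6 | $I$ | $2I+z'$ | $2I+z'$ | $I+z'$ |

The unit outputs $d'$ at time 6 and $I$ at all other times. At time 7 it rests with bit $z'$. So a sequence of units correctly processes messages that arrive at least 7 steps apart.

*A clock.* Take the counter with $h=2$ and $\nu+1$ stages, started at zero. By the proof of Proposition 2, each call of a stage makes exactly two calls of the next stage. Between calls, the controller and relay of a stage lie in $\{0,4\}$, so there are no other calls. The last stage is therefore called exactly $2^\nu$ times. Its calls start at least 7 steps apart, and its relay equals 1 for exactly one step in each call. Redefine the output of this relay to be message 0 at value 1 and $I$ elsewhere.

*The formula.* We evaluate $Q_\nu y_\nu\cdots Q_1y_1\,\varphi$, with $\varphi$ in conjunctive normal form, by a one-way pipeline in the spirit of [14]. Round $t=0,\dots,2^\nu-1$ treats the assignment given by the binary digits of $t$, with $y_1$ least significant. A message holds a number $i\le\nu$ and two bits, so $I=4(\nu+1)$. Message 0 encodes the initial values of these fields. After the clock we place the following units, all initially resting with bit 0.

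1. The first $\nu$ units hold the digits of $t$. They increment $t$ and record in the message its number $i$ of trailing ones before the increment.
2. There is one unit for each literal occurrence, ordered by clause. It holds the value of its variable $y_j$. It updates the message bits "this clause is satisfied so far" and "all completed clauses are satisfied", and then flips its own bit if $j\le i+1$. After these units, the message contains $i$ and the value $b$ of $\varphi$.
3. There is one unit for each $j=1,\dots,\nu$. If $j=i+1$, it stores $b$. If $j\le i$, it replaces $b$ by the AND (if $Q_j=\forall$) or the OR (if $Q_j=\exists$) of $b$ and its stored bit. Otherwise it does nothing.
4. A final unit stores $b$.

We claim that for $j\le i+1$, the bit reaching unit $j$ of the third group is $Q_{j-1}y_{j-1}\cdots Q_1y_1\,\varphi$ at the current values of $y_j,\dots,y_\nu$. Here the final unit counts as unit $\nu+1$. The claim is clear for $j=1$. If $j\le i$, then $y_j=1$, and unit $j$ holds the corresponding value for $y_j=0$, stored in round $t-2^{j-1}$. The claim for $j+1$ follows.

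In the last round $i=\nu$, so the final unit ends with the truth value of the formula. Let $j^*$ be the index of its register 2. The formula is true exactly when $(j^*,0)$ and $(j^*,2I+1)$ share a cell in the final partition.

*Running time of the reduction.* The chain has polynomial size, so $J$, $R$, $L$ and $\beta$ can be taken polynomial. Proposition 4 then needs only polynomially many bits of accuracy. The roots in Proposition 3 are found by bisection. Their equations have derivative in $[-1,-1/2]$ in the unknown and bounded derivatives in the earlier quantities, so only polynomially many bits are lost. The ties are known from the chain, and the fixed point in Step 4 is found by iterating a contraction. Hence the reduction takes polynomial time. ∎

### G. Application

For the entropy impurity, (1) is the DIB assignment rule of [4], so all three theorems apply to DIB with a binary relevance variable.

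For the Gini index, (1) reads $\beta(\pi_i-\bar\pi_l)^2-\ln v_l$. This is the rule of [5] for a discrete scalar source with squared error and ideal codeword lengths. It is also hard-assignment EM on weighted data for a one-dimensional Gaussian mixture with learned means and weights and common variance $1/(2\beta)$. Theorems 1 and 2 apply to both.

**Example 1.** Take $h=2$ and $m=100$. For sufficiently large $\beta$, the proof of Theorem 2 gives a binary-input channel with $M=1501$ outputs. Started from singletons, DIB merges them into 301 cells in its first iteration and then runs for more than $2^{100}$ iterations. The dynamic program of [12] finds a global optimum of the same objective in $O(KM^2)$ operations.

These are worst-case statements, and our constants are very large. By Proposition 1, the algorithm takes polynomially many iterations whenever both $\beta$ and $1/q_{\min}$ are polynomial in $M$. Exponentially small probabilities are therefore necessary for any exponential example with polynomial $\beta$.

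## IV. Conclusion

Under an entropy constraint with polynomially large $\beta$, the iteration of [3] can simulate a chain of finite registers on a line. For a binary input and any smooth impurity, its worst-case number of iterations is then $(2M/K)^{\Theta(K)}$. For DIB, predicting its output from a given start is PSPACE-complete, although the global optimum is easy to find. Two questions remain open. For fixed $K$, we place the exponent of $M$ only between $\lfloor(K-1)/3\rfloor$ and $K-1$. Our constructions also need $\beta$ to grow with $M$, and we do not know the worst case for a fixed $\beta>1$.
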